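# Comparisons Are Nearly as Good as Ratings: Avoiding exp(R) in RLHF for Every Norm Ball of Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bradley–Terry model, a comparison reveals almost nothing about the size of a large reward gap. Guarantees for online RLHF therefore pay a factor $\exp(R)$ in the reward range $R$. Recent work moves this factor into a burn-in term, for linear rewards or under eluder-type conditions. We remove it without such conditions. If the reward lies in a symmetric convex class, then at every horizon the regret achievable from comparisons is bounded by the minimax regret from numerical ratings plus $\sqrt T$, times $\mathrm{poly}(R,\log T)$ and an entropy term. A similar statement holds for sample complexity. Both follow from a transfer theorem for arbitrary classes: whatever ratings achieve on signed combinations of $k+3$ rewards, comparisons achieve on the class itself, with dependence $\mathrm{poly}(R)\,e^{R/k}$ on the range. We prove that a factor $e^{\Omega(R/k)}/\mathrm{poly}(R)$ is necessary, and that neither symmetry nor convexity can be dropped from the first result.

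## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) learns from comparisons between responses. A much larger theory covers learning from numerical ratings. The obstacle to transferring that theory is saturation: when two rewards differ by $R$, measuring the difference takes about $e^R$ comparisons. Xie et al. (2024) asked whether online RLHF must pay this cost.

Chen et al. (2025) proposed SE-POPO, which repeatedly improves the policy that it compares against. For $d$-dimensional linear rewards they state a sample complexity of $\tilde O(dR^8\log|\mathcal R|/\epsilon^2)$. The proof for their subroutine, however, takes the number of iterations to be at least of order $de^{2R}\log|\mathcal R|/R$. The latest results for general function approximation also keep an additive exponential term (Zhang et al., 2026; Ben Yahmed et al., 2026). All of these analyses need a small eluder-type dimension, which many classes that are easy to learn from ratings do not have. This raises a broader question:

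<p align="center"><b>When does a guarantee for learning from ratings imply one for learning from comparisons, with no exp(R) anywhere?</b></p>

We show that this is governed by the ability to add reward functions together. Our contributions are as follows.

- **A transfer theorem.** For any class, we bound the regret and suboptimality under comparisons by the corresponding minimax quantities under ratings, for signed combinations of $k+3$ members of the class. The only exponential factor is $e^{R/k}$ (Theorem 3.3).
- **Polynomial dependence for every norm ball.** A symmetric convex class contains all such combinations, so the exponential disappears (Corollary 3.4). The method also gives bounds with no burn-in for linear and high-dimensional sparse rewards (Corollary 3.5).
- **A matching lower bound.** The exponent $R/k$ is optimal up to a constant. Combinations of order $R/\log R$ rewards are therefore necessary and sufficient for a polynomial transfer (Theorem 4.1).

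Related work is discussed in Appendix A.

## 2 RLHF Preliminaries

Let $\mathcal X$ be a countable set of prompts and $\mathcal Y$ a finite set of responses. Our bounds have no explicit dependence on their sizes. For $f:\mathcal Y\to\mathbb R$, write $\Delta_f(y)=\max f-f(y)$. For a class $\mathcal C$ of functions on $\mathcal X\times\mathcal Y$, write $\mathcal C_x=\{r(x,\cdot):r\in\mathcal C\}$. The letters $C,c$ denote positive universal constants.

**Assumption 2.1** (Bradley–Terry model and realizability). Let $R\ge1$. The learner knows a class $\mathcal R$ of functions $\mathcal X\times\mathcal Y\to[-R/2,R/2]$. For some $r^\star\in\mathcal R$,
$$\mathbb P^\star(y\succ y'\mid x)=\sigma\big(r^\star(x,y)-r^\star(x,y')\big),\qquad \sigma(t)=1/(1+e^{-t}).$$

Let $N(\zeta)$ be the covering number of $\mathcal R$ at radius $\zeta$ in the supremum norm. We assume that the entropy term
$$H_T=1+\inf_{\zeta\ge0}\{\log N(\zeta)+T\zeta^2\}$$
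is finite. For a finite class, $H_T\le1+\log|\mathcal R|$.

**Performance metric.** In round $t\le T$, the learner sees $x_t$, chooses $(y_t,y_t')$ and observes one comparison. A switch $s\in\{0,1\}$ records whether exploration is charged.

- For $s=0$, prompts are i.i.d. from an unknown $\rho$ and the learner outputs a policy $\bar\pi$. Its error is the expected suboptimality,
$$\mathrm{Err}_0(T)=\mathbb E\,\mathbb E_{x\sim\rho,\,y\sim\bar\pi(\cdot|x)}\Delta_{r^\star(x,\cdot)}(y).$$
- For $s=1$, prompts may be chosen adversarially from the past. The error is $\mathrm{Err}_1(T)=\mathrm{Reg}(T)/T$, where
$$\mathrm{Reg}(T)=\tfrac12\,\mathbb E\sum_{t\le T}\big[\Delta_{r^\star(x_t,\cdot)}(y_t)+\Delta_{r^\star(x_t,\cdot)}(y_t')\big].$$

**The rating benchmark.** A rating learner faces one fixed prompt $x$ and an unknown $f\in\mathcal C_x$. It adaptively selects $n$ responses and sees each reward plus independent $\mathcal N(0,1)$ noise. Let $Y$ be its final answer if $s=0$, and the response selected in a uniformly random round if $s=1$. Define
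$$\varepsilon^s_n(\mathcal C)=\sup_x\ \inf_{\text{learner}}\ \sup_{f\in\mathcal C_x}\mathbb E\,\Delta_f(Y),\qquad \mathrm{Reg}_{\rm rate}(\mathcal C,n)=n\,\varepsilon_n^1(\mathcal C).$$
Any guarantee for rating feedback that holds for all prompt distributions bounds these quantities.

**Definition 2.2** (Signed combinations). For an integer $K\ge1$,
$$\mathcal R^{[K]}=\Big\{\sum_{i=1}^K\lambda_ir_i:\ r_i\in\mathcal R,\ \sum_i|\lambda_i|\le1\Big\}.$$
A *norm ball* is a convex class $\mathcal B$ with $\mathcal B=-\mathcal B$.

Passing from $\mathcal R$ to $\mathcal R^{[K]}$ multiplies sparsity, matrix rank or network width by at most $K$. If $\mathcal R$ lies in a norm ball, every $\mathcal R^{[K]}$ lies in the same ball.

## 3 From Ratings to Comparisons

### 3.1 What saturation can hide

Suppose that the learner's posterior predicts every preference probability well. Divide the reward range into $k$ bins and pick one anchor response in each. Differences within a bin are then known, up to an amplification of $e^{R/k}$ in variance. The $k$ anchor values may remain unknown.

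These $k$ numbers can still matter. They may encode the identity of an exceptional response, which is too unlikely under the posterior to be found by guessing. A rating learner can read the code and a comparison learner cannot.

However, any $k+2$ rewards have a nontrivial combination whose coefficients sum to zero and which vanishes at all anchors. This combination erases the code but keeps an exceptional response. If such combinations can be learned from ratings, then exceptional responses must be rare.

### 3.2 Algorithm Design

Fix $s\in\{0,1\}$ and integers $1\le k\le R$ and $n\ge1$. Set
$$K=k+3,\qquad \eta=\varepsilon_n^s(\mathcal R^{[K]})+n^{-1/2},\qquad L=1+sR^2\log_2(2Rn),$$
$$\gamma=6\cdot10^6\,K^2R^2e^{R/k}L\,n\eta .\tag{1}$$
We measure preferences on the variance-stabilizing scale $\psi(t)=\arcsin\sqrt{\sigma(t)}$, and write $\psi_f(y,y')=\psi(f(y)-f(y'))$.

Let $\mu$ be a finitely supported distribution on $\mathcal R_x$, with mean $\bar f$. Put $\bar\Delta=\Delta_{\bar f}$ and
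$$\mathrm{gap}(\mu)=\mathbb E_{f\sim\mu}\max f-\max\bar f,$$
$$\Lambda(\mu)=\max_{y,y'}\Big\{\gamma\operatorname{Var}_{f\sim\mu}\psi_f(y,y')-\frac s2\big(\bar\Delta(y)+\bar\Delta(y')\big)\Big\}.\tag{2}$$
The first quantity is the loss from acting greedily. The second is the best net value of a comparison. It is nonnegative, since a maximizer of $\bar f$ can be compared with itself. The following lemma is the main step of the paper.

**Lemma 3.1** (Preference-to-Reward reduction). For every $x$ and every finitely supported $\mu$ on $\mathcal R_x$,
$$\mathrm{gap}(\mu)\le\Lambda(\mu)+35K\eta .$$

We use this inequality within the Estimation-to-Decisions scheme of Foster et al. (2021). Let $\mathcal D_0$ be the set of pairs $(\pi,q)$ of distributions on $\mathcal Y$ and $\mathcal Y^2$. Let $\mathcal D_1$ be the subset in which $\pi$ is the average of the two marginals of $q$.

**Algorithm 1.** Choose a $\zeta$-cover $\mathcal R_0$ of $\mathcal R$ with $\log|\mathcal R_0|+T\zeta^2\le H_T$, and put the uniform prior on it. For $t=1,\dots,T$:

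1. Let $\hat{\mathbb P}_t(y\succ y'|x)$ be the posterior predictive probability, and set $\hat\psi_t=\arcsin\sqrt{\hat{\mathbb P}_t}$.
2. For a prompt $x$, let $(\pi_t(\cdot|x),q_t(\cdot|x))$ attain
$$\min_{(\pi,q)\in\mathcal D_s}\ \sup_{f\in\mathcal R_x}\Big\{\mathbb E_{\pi}\Delta_f(y)-\gamma\,\mathbb E_{q}\big(\psi_f(y,y')-\hat\psi_t(x,y,y')\big)^2\Big\}.\tag{3}$$
3. Observe $x_t$, compare $(y_t,y_t')\sim q_t(\cdot|x_t)$, and update the posterior.

Return $\bar\pi=\frac1T\sum_t\pi_t$.

### 3.3 A Simpler Rule for a Known Prior

If $r^\star$ is drawn from a known prior, the game (3) is unnecessary. Let $\mu_t$ be the posterior law of $r^\star(x_t,\cdot)$, and compare a pair that attains $\Lambda(\mu_t)$. For $s=0$, let $\pi_t$ be greedy for the posterior mean and return the average of these policies. In that case the rule has no tuning parameters: it asks about the pair on which the posterior disagrees most.

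**Proposition 3.2.** Suppose that $\mathcal R$ is finite and the prompts are independent of $r^\star$. Then this rule satisfies the bound of Theorem 3.3 below, on average over the prior.

### 3.4 Theoretical Guarantees

**Theorem 3.3** (Transfer theorem). Under Assumption 2.1, for all $s\in\{0,1\}$ and all integers $1\le k\le R$ and $n,T\ge1$, Algorithm 1 satisfies
$$\mathrm{Err}_s(T)\le Ck\Big(\varepsilon_n^s(\mathcal R^{[k+3]})+\frac1{\sqrt n}\Big)\Big(1+kR^2e^{R/k}L\,\frac{nH_T}{T}\Big).$$

Taking $k=\lfloor R\rfloor$ makes $e^{R/k}\le e^2$.

**Corollary 3.4** (Norm balls). Let $\mathcal R$ be contained in a norm ball $\mathcal B$; the case $\mathcal R=\mathcal B$ is allowed. With suitable parameters, Algorithm 1 has the following guarantees.

1. For every $T$,
$$\mathrm{Reg}(T)\le CR^6H_T\log(2RT)\,\big(\mathrm{Reg}_{\rm rate}(\mathcal B,T)+\sqrt T\big).$$
2. If $\mathrm{Reg}_{\rm rate}(\mathcal B,n)\le An^\nu$ for all $n$, where $A\ge1$ and $\nu\in[\frac12,1]$, then for every $T$,
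$$\mathrm{Reg}(T)\le CRA\,T^\nu\big(R^5H_T\log(2RT)\big)^{1-\nu}.$$
3. If $\varepsilon_n^0(\mathcal B)\le\epsilon/R$ and $n\ge R^2/\epsilon^2$, then $\mathrm{Err}_0(T)\le C\epsilon$ whenever $T\ge R^3nH_T$.

**Corollary 3.5** (Linear and sparse rewards). Let $\epsilon\in(0,1]$. With suitable parameters, Algorithm 1 has $\mathrm{Err}_0(T)\le\epsilon$ in each of the following cases.

1. Each $\mathcal R_x$ lies in a linear space of dimension $d\ge1$, and $T\ge C\,dR^5H_T/\epsilon^2$.
2. Rewards have the form $\langle\theta,\phi(x,y)\rangle$, where $\theta\in\mathbb R^p$ is $s_0$-sparse and $\|\phi\|_\infty\le1$. Each prompt has a response distribution with $\mathbb E\,\phi\phi^\top\succeq c_{\min}I$, and
$$T\ge C\,\frac{s_0^2R^6\log(2pRT/c_{\min})}{c_{\min}\epsilon^2}.$$

**Remark 3.6.** The first case gives the bound stated for SE-POPO, in expectation, with a smaller power of $R$ and no burn-in. The second case is outside the reach of eluder-based bounds. If the features range over $\{\pm1\}^p$ and the standard basis, then $c_{\min}=1$, while the eluder dimension is at least $p$ already for $s_0=1$.

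## 4 Lower Bounds

The next result shows that the enlarged class and the factor $e^{R/k}$ in Theorem 3.3 are both needed.

**Theorem 4.1.** Let $K\ge1$ and $R\ge40K$. There are a finite class $\mathcal R$ with one prompt and a horizon $T\le e^R$ with the following property. For each $s\in\{0,1\}$ there is an $n\le e^R$ such that every comparison learner has, for some $r^\star\in\mathcal R$,
$$\mathrm{Err}_s(T)\ \ge\ \frac12\ \ge\ \frac{c\,e^{R/(60K)}}{R^6}\Big(\varepsilon_n^s(\mathcal R^{[K]})+\frac1{\sqrt n}\Big)\Big(1+\frac{nH_T}T\Big).$$

The best possible transfer factor is thus $\exp(\Theta(R/K))$, up to factors polynomial in $R$ and $\log n$. It is polynomial exactly when $K=\Omega(R/\log R)$.

The class $\mathcal R^{[1]}$ is symmetric, and the proof uses $n=T$ when $s=1$. The case $K=1$ therefore shows that Corollary 3.4 fails without convexity. It also fails without symmetry.

**Theorem 4.2.** For $R\ge40$ there are a finite class $\mathcal R$ with one prompt and a horizon $T\le e^R$ such that every comparison learner has, for some $r^\star\in\mathcal R$,
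$$\mathrm{Reg}(T)\ge\frac{c\,e^{R/16}}{R^3}\,H_T\big(\mathrm{Reg}_{\rm rate}(\operatorname{conv}\mathcal R,T)+\sqrt T\big).$$

## 5 Limitation & Conclusion

Saturation costs only a polynomial in $R$ whenever signed combinations of about $R$ rewards can be learned from ratings. In particular, it never costs more than this for a norm ball.

Our results are statistical: solving (3) may be computationally hard, and the powers of $R$ are not optimized. Some entropy factor is necessary, because the benchmark learner faces one prompt while ours must generalize across prompts. We do not know whether $H_T$ can be removed when there is only one prompt. This matters for nonparametric classes, where $H_T$ grows polynomially in $T$. We do not treat KL-regularized objectives or stochastic multi-turn environments.

## A Related Works

**Dependence on the reward range.** Chen et al. (2025) observed that comparisons between nearby rewards avoid saturation and that $O(R)$ levels span the range. Our bins come from this observation. Di et al. (2025) remove the exponential from the leading regret term for linear rewards. Zhang et al. (2026) and Ben Yahmed et al. (2026) do so under localized eluder conditions. For linear rewards, the bounds of these last two papers are $\tilde O(d\sqrt{RT}+d^2R^2e^{2R})$ and $\tilde O(d\sqrt T+d^3e^R)$. Their leading terms are sharper than ours, but dominate only after exponentially many rounds. Saha and Krishnamurthy (2022) and Li and Yan (2025) avoid exponential factors at a cost polynomial in the number of responses.

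**Reductions to reward feedback.** Ailon et al. (2014) reduce dueling bandits to ordinary bandits under a linear link. The reduction of Wang et al. (2023) covers reinforcement learning. Its query bound is quadratic in the eluder dimension and in $1/\min\sigma'\approx e^R$.

**Techniques.** Algorithm 1 and the change of measure in Lemma B.2 follow Foster et al. (2021, 2023). Lemma B.4 is the standard mixture bound (Yang and Barron, 1999). The rule in Section 3.3 is a variant of information-directed sampling (Russo and Van Roy, 2014) and of the infomax rule of Dwaracherla et al. (2024). The feature condition for sparse rewards is that of Hao et al. (2020). Encoding the best action in poor actions is a known device (Jun and Zhang, 2020). The main new ingredient is the cancellation argument in Lemma 3.1.

## B Supporting Lemmas

The lemmas of this section are proved in Appendix F.

**Definition B.1.** A class $\mathcal F$ of functions on $\mathcal Y$ *has $(n,\eta,s)$-designs* if every $u\in\mathcal F$ has a distribution $q_u$ on $\mathcal Y$ such that:

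1. $s\,\mathbb E_{q_u}\Delta_u\le\eta$;
2. whenever $u+g\in\mathcal F$ and $\mathbb E_{q_u}g^2\le1/(8n)$, we have $g(y)\le\Delta_u(y)+5\eta$ for all $y$.

**Lemma B.2.** If $\eta=\varepsilon_n^s(\mathcal C)+n^{-1/2}$, then every $\mathcal C_x$ has $(n,\eta,s)$-designs.

**Lemma B.3.** Let $D\in[-R,R]$ be a random variable with mean $a\ge0$, and let $v=\operatorname{Var}\psi(D)$. Then
$$\operatorname{Var}D\le200R^2e^av,\qquad \mathbb E\big(\min\{a,1\}-D\big)_+^2\le1500R^3v .$$

**Lemma B.4.** In Algorithm 1,
$$\sum_{t\le T}\mathbb E\big(\psi_{r^\star(x_t,\cdot)}(y_t,y_t')-\hat\psi_t(x_t,y_t,y_t')\big)^2\le H_T.$$

## C Proof of Theorem 3.3 and Its Consequences

**Theorem 3.3.** The objective in (3) is bounded and linear on the compact convex set $\mathcal D_s$. By the minimax theorem, the value of (3) is
$$\sup_\mu\min_{(\pi,q)\in\mathcal D_s}\mathbb E_{f\sim\mu}\Big[\mathbb E_\pi\Delta_f-\gamma\,\mathbb E_q(\psi_f-\hat\psi_t)^2\Big],$$
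where $\mu$ ranges over finitely supported distributions on $\mathcal R_x$. For each $\mu$,
$$\mathbb E_\mu\Delta_f(y)=\mathrm{gap}(\mu)+\bar\Delta(y),\qquad \mathbb E_\mu(\psi_f-\hat\psi_t)^2\ge\operatorname{Var}_\mu\psi_f .$$
Let $q$ be the point mass at a pair attaining (2). If $s=0$, let $\pi$ be the point mass at a maximizer of $\bar f$. The inner minimum is then at most $\mathrm{gap}(\mu)-\Lambda(\mu)$, which is at most $35K\eta$ by Lemma 3.1.

Evaluate (3) at $x=x_t$ and $f=r^\star(x_t,\cdot)$, sum over $t$, and apply Lemma B.4. This gives
$$\mathrm{Err}_s(T)=\frac1T\sum_t\mathbb E\,\mathbb E_{y\sim\pi_t(\cdot|x_t)}\Delta_{r^\star(x_t,\cdot)}(y)\le35K\eta+\frac{\gamma H_T}T.\tag{4}$$
For $s=0$, the equality holds because $x_t$ is independent of $\pi_t$. For $s=1$, it follows from the definition of $\mathcal D_1$. Substituting (1) and $K\le4k$ proves the theorem. ∎

The proof of Lemma 3.1 uses only two facts about $\eta$: that $\eta\ge n^{-1/2}$, and that each $\mathcal R^{[K]}_x$ has $(n,\eta,s)$-designs. Hence (4) holds for any such $\eta$.

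**Proposition 3.2.** Given the past and $x_t$, the expected error of round $t$ is
$$\mathrm{gap}(\mu_t)+\tfrac s2\big(\bar\Delta(y_t)+\bar\Delta(y_t')\big).$$
By Lemma 3.1 this is at most $35K\eta+\gamma\operatorname{Var}_{\mu_t}\psi_f(y_t,y_t')$. The variance is at most the conditional mean squared error of the posterior predictive $\hat\psi_t$. Apply the proof of Lemma B.4 with the true prior and $r^\circ=r^\star$. It bounds the expected sum of these errors by the entropy of the prior, which is at most $\log|\mathcal R|$.

The variance is also at most the conditional mean squared error of the predictor in step 1 of Algorithm 1. Lemma B.4 holds for any rule for choosing pairs, so the expected sum is at most $H_T$ as well. This gives (4). ∎

**Corollary 3.4.** Take $k=\lfloor R\rfloor$ and use $\mathcal R^{[K]}\subseteq\mathcal B$. Part 1 is Theorem 3.3 with $s=1$ and $n=T$. Part 3 is the case $s=0$.

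For part 2, put $B=R^5H_T\log_2(2RT)$. If $T<B$, use $\mathrm{Reg}(T)\le RT\le RT^\nu B^{1-\nu}$. Otherwise take $n=\lfloor T/B\rfloor$, for which the theorem gives $\mathrm{Err}_1(T)\le CRAn^{\nu-1}$. ∎

**Corollary 3.5.** Take $s=0$ and $k=\lfloor R\rfloor$. Suppose that each $x$ has a distribution $q$ with
$$\|g\|_\infty^2\le d\,\mathbb E_qg^2\qquad\text{for all }g\in\mathcal R_x^{[K]}-\mathcal R_x^{[K]}.\tag{5}$$
Then Definition B.1 holds with $\eta=\sqrt{d/n}$, and (4) gives
$$\mathrm{Err}_0(T)\le CR\sqrt{d/n}\,\big(1+R^3nH_T/T\big).$$
Taking $n$ to be a large multiple of $dR^2/\epsilon^2$ shows that $T\ge CdR^5H_T/\epsilon^2$ suffices.

The Kiefer–Wolfowitz theorem states that every $d$-dimensional space of functions on a finite set admits a distribution satisfying the inequality in (5). This proves part 1.

In part 2, $g$ has a $2Ks_0$-sparse parameter $\theta$. Therefore
$$\|g\|_\infty^2\le\|\theta\|_1^2\le2Ks_0\|\theta\|_2^2\le(2Ks_0/c_{\min})\,\mathbb E_qg^2,$$
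which is (5) with $d=2Ks_0/c_{\min}$. Parameters of rewards in $\mathcal R$ satisfy $c_{\min}\|\theta\|_2^2\le R^2$. Covering each support separately gives $H_T\le Cs_0\log(2pRT/c_{\min})$. ∎

## D Proof of Lemma 3.1

Fix $x$ and $\mu$. Write $\Lambda=\Lambda(\mu)$ and $\mathcal F=\mathcal R_x^{[K]}$. By Lemma B.2, $\mathcal F$ has $(n,\eta,s)$-designs. Define
$$t_0=10K\eta,\qquad W=1500R^2e^{R/k}/\gamma,\qquad Q=5000K^3n\eta^2W.$$
The choice (1) gives $Q=t_0/(8L)$.

**Anchors.** Let $\hat y$ maximize $\bar f$. Put $\delta(y)=\min\{\bar\Delta(y),1\}$, so that $\bar\Delta\le R\delta$. Bin the responses according to which of the intervals
$$[0,R/k],\ (R/k,2R/k],\ \dots,\ (R-R/k,R]$$
contains $\bar\Delta(y)$. In each nonempty bin choose a minimizer of $\bar\Delta$ as its anchor, taking $\hat y$ in the first bin. Let $a(y)$ be the anchor of the bin of $y$. For a response $y$ and an anchor $a$, define
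$$e_y(f)=f(y)-f(a(y))-\big(\bar f(y)-\bar f(a(y))\big),\qquad A_a(f)=\big(\delta(a)-f(\hat y)+f(a)\big)_+ .$$

By (2), any pair with $\bar\Delta(y')\le\bar\Delta(y)$ satisfies $\operatorname{Var}_\mu\psi_f(y',y)\le(\Lambda+sR\delta(y))/\gamma$. Apply the first part of Lemma B.3 to $f(a(y))-f(y)$ and the second to $f(\hat y)-f(a)$. Since $R\le ke^{R/k}$, we get
$$\mathbb E_\mu e_y^2\le W\big(\Lambda+sR\delta(y)\big),\qquad \mathbb E_\mu A_a^2\le kW\big(\Lambda+sR\delta(a)\big).\tag{6}$$

**Decomposition.** Set
$$S(f)=\max_a\{A_a(f)-\delta(a)/2\},\qquad w(f)=\max_y\{e_y(f)-\delta(y)/4\}.$$
Evaluating at $\hat y$ shows that both are nonnegative. Also $w\le2R$. For any $y$, with $a=a(y)$,
$$f(a)-f(\hat y)\le S-\delta(a)/2,$$
$$f(y)-f(a)=e_y-\big(\bar\Delta(y)-\bar\Delta(a)\big)\le e_y-\big(\delta(y)-\delta(a)\big)/2 .$$
Adding these gives
$$f(y)-f(\hat y)\le S(f)+w(f)-\delta(y)/4.\tag{7}$$
Since $\mathrm{gap}(\mu)=\mathbb E_\mu[\max f-f(\hat y)]$, it follows that
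$$\mathrm{gap}(\mu)\le 2\underbrace{\mathbb E_\mu S}_{\text{Term 1}}+\underbrace{\mathbb E_\mu\big[w\,\mathbf 1\{S\le w\}\big]}_{\text{Term 2}}.\tag{8}$$

**Bounding Term 1.** Use $z-b\le z^2/(4b)$ with $b=t_0+\delta(a)/2$. This gives
$$S\le t_0+\sum_a\frac{A_a^2}{4t_0+2\delta(a)}.$$
There are at most $k$ anchors, and $k^2W\le Q$ because $n\eta^2\ge1$. By (6),
$$\text{Term 1}\le t_0+Q(\Lambda/t_0+sR)\le\tfrac98t_0+\tfrac18\Lambda.\tag{9}$$

**Bounding Term 2.** For $t\ge t_0$, let $E_t=\{f:\ t<w(f)\le2t,\ S(f)\le w(f)\}$. We claim that
$$\mu(E_t)\le Q(\Lambda+sR^2t)/t^2.\tag{10}$$
Assume that $p=\mu(E_t)>0$. Draw $f_0,f_1,\dots,f_{k+2}$ independently from $\mu(\cdot\mid E_t)$. For $j\ge1$, let $y_j$ attain $w(f_j)$, with ties broken by a fixed rule. Put $h_j=t+\delta(y_j)/4$, so that
$$e_{y_j}(f_j)>h_j.\tag{11}$$

*The center.* We have $S(f_0)+w(f_0)\le4t$. For every $y$,
$$\delta(y)\le16t+4\Delta_{f_0}(y),\qquad \Delta_{f_0}(y)\le4t+R\delta(y)+|e_y(f_0)|.\tag{12}$$
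The first inequality follows from (7). For the second, (7) gives $\max f_0-f_0(\hat y)\le4t$. If $\delta(y)=1$, then $f_0(\hat y)-f_0(y)\le R\delta(y)$. Otherwise $\bar\Delta(y)<1\le R/k$, so $a(y)=\hat y$ and $f_0(\hat y)-f_0(y)=\delta(y)-e_y(f_0)$.

Set
$$\beta=10\eta/t,\qquad \alpha=\beta/(16R),\qquad u=\alpha f_0.$$
Since $t\ge t_0$, we have $K\beta\le1$, and in particular $u\in\mathcal F$. Its design $q=q_u$ depends only on $f_0$. By Definition B.1(1), (12) and $\Delta_u=\alpha\Delta_{f_0}$,
$$s\,\mathbb E_q\delta\le s(16t+4\eta/\alpha)\le23sRt.\tag{13}$$

*The cancellation.* Consider the equations
$$\sum_{i=1}^{k+2}\lambda_i=0,\qquad \sum_{i=1}^{k+2}\lambda_if_i(a)=0\quad\text{for every anchor }a.$$
These are at most $k+1$ homogeneous equations in $k+2$ unknowns. Choose a nonzero solution, scaled so that $|\lambda_i|\le1$ for all $i$ and $\lambda_{j^\star}=1$ for some $j^\star$. Put $g=\beta\sum_{i\ge1}\lambda_if_i$. Then $u+g\in\mathcal F$, since it has $K$ terms and $\alpha+(k+2)\beta\le1$. The equations imply
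$$g(y)=\beta\sum_{i=1}^{k+2}\lambda_ie_y(f_i)\qquad\text{for every }y.\tag{14}$$

*Two incompatible events.* Define:

- (I) For every $1\le j\le k+2$, $\ \sum_{0\le i\le k+2,\ i\ne j}|e_{y_j}(f_i)|\le h_j/4$.
- (II) $\ \beta^2K\sum_{i=1}^{k+2}\mathbb E_{y\sim q}\,e_y(f_i)^2\le1/(8n)$.

Under (II), equation (14) and Cauchy–Schwarz give $\mathbb E_qg^2\le1/(8n)$. By Definition B.1(2), $g-\Delta_u\le5\eta$ everywhere.

Under (I), take $j=j^\star$. By (12), $\Delta_u(y_j)\le\alpha\big(4Rh_j+|e_{y_j}(f_0)|\big)$. Using (11), (14) and $\alpha\le\beta$, we obtain
$$g(y_j)-\Delta_u(y_j)>\beta h_j-\beta\sum_{i\ge0,\ i\ne j}|e_{y_j}(f_i)|-\frac{\beta h_j}4\ge\frac{\beta h_j}2\ge5\eta .$$
The events are therefore disjoint, and
$$1\le\Pr(\text{not I})+\Pr(\text{not II}).\tag{15}$$

*Their probabilities.* Neither event involves the coefficients $\lambda_i$. Conditioning on $E_t$ multiplies the bounds (6) by at most $1/p$. For $i\ne j$, the function $f_i$ is independent of $y_j$. Since $h_j^2\ge\max\{t^2,t\delta(y_j)\}$,
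$$\mathbb E\big[e_{y_j}(f_i)^2/h_j^2\big]\le\frac{W(\Lambda+sRt)}{pt^2}.$$
Cauchy–Schwarz, Markov's inequality and a union bound over $j$ give
$$\Pr(\text{not I})\le\frac{16K^3W(\Lambda+sRt)}{pt^2}.$$
For $i\ge1$, the function $f_i$ is independent of $q$. By (6), (13) and Markov's inequality,
$$\Pr(\text{not II})\le\frac{8n\beta^2K^2W(\Lambda+23sR^2t)}p\le\frac{18400K^2n\eta^2W(\Lambda+sR^2t)}{pt^2}.$$
Because $K\ge4$ and $n\eta^2\ge1$, these two bounds sum to at most $Q(\Lambda+sR^2t)/(pt^2)$. With (15), this proves (10).

Now sum over the levels $t=2^it_0<2R$, $i\ge0$. There are at most $\log_2(2Rn)$ of them, so
$$\text{Term 2}\le t_0+\sum_t2t\,\mu(E_t)\le t_0+\frac{4Q\Lambda}{t_0}+2QsR^2\log_2(2Rn)\le\tfrac54t_0+\tfrac12\Lambda.\tag{16}$$

**Finishing up.** Combining (8), (9) and (16),
$$\mathrm{gap}(\mu)\le\tfrac72t_0+\tfrac34\Lambda\le35K\eta+\Lambda .\qquad∎$$

## E Proof of Theorems 4.1 and 4.2

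**A common construction.** Fix codewords $v_1,\dots,v_M\in[0,1]^m$ and $h\in(0,1]$. Put $b=R/2-1$ and $\omega=(R-1)/m-1$, and assume $8\le M\le e^\omega$. The responses are $y_0,y_1,\dots,y_M$ and the *probes* $z_1,\dots,z_m$. Let $\mathcal R=\{r_1,\dots,r_M\}$, where
$$r_i(y_0)=b+1-h,\qquad r_i(y_j)=b+\mathbf 1\{i=j\}\ \ (j\ge1),\qquad r_i(z_l)=b-l(\omega+1)+v_{i,l}.$$
All values lie in $[-R/2,R/2]$, and $H_T\le1+\omega\le R$. Set $T=\lfloor M/8\rfloor\ge M/16$. We claim that every comparison learner has, for some $i$,
$$\mathrm{Err}_s(T)\ge h/2.\tag{17}$$

Treat $\{y_0,\dots,y_M\}$ as one tier and each probe as its own tier. Rewards in different tiers differ by at least $\omega$. Define a null oracle that always prefers the higher tier. Within the top tier it follows the Bradley–Terry model, with reward $b+1-h$ for $y_0$ and $b$ for every other response. It answers self-comparisons with a fair coin.

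Draw $i$ uniformly, and couple the run under $r_i$ with the run under the null oracle. The runs agree unless a lower tier wins a comparison or the null run uses $y_i$. The first event has probability at most $Te^{-\omega}\le1/8$. The null run is independent of $i$ and uses at most $2T+1$ responses, counting one draw from its output policy. So the second event has probability at most $3T/M\le3/8$.

With probability at least $1/2$, the true run therefore never uses $y_i$. Every other response is at least $h$ suboptimal, which proves (17).

**Theorem 4.1.** Take $h=1$, $m=10K$ and $M=\lfloor e^\omega\rfloor$. Then $\omega\ge2.9$, so $M\ge8$. Also $M\ge c\,e^{R/(10K)}$. Write $P_i=(r_i(z_l))_{l\le m}$ and $\tau=M^{-1/4}/(8K)$.

We first choose codewords for which each $P_i$ is at $\ell_\infty$-distance more than $\tau$ from the span of any $2K-1$ or fewer of the others. Draw the $v_i$ independently and uniformly. Fix $i$, and condition on the vectors spanning one such subspace $V$, of dimension $j\le2K-1$. Choose $j$ coordinates that give a largest minor, in absolute value, of a basis matrix of $V$. By Cramer's rule, every other coordinate of a vector in $V$ is a fixed combination of these $j$ coordinates, with coefficients in $[-1,1]$.

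If $P_i$ is within $\tau$ of $V$, then each of its remaining $m-j\ge8K$ coordinates lies in an interval of length $4K\tau$ determined by its chosen coordinates. This has probability at most $(4K\tau)^{8K}<M^{-2K}$. It suffices to consider spanning sets of maximal size, so there are at most $M^{2K}$ cases. The required codewords therefore exist.

For $f,f'\in\mathcal R^{[K]}$, write $f-f'=\sum_i\lambda_ir_i$ with at most $2K$ nonzero coefficients. The choice of codewords gives $\max_l|f(z_l)-f'(z_l)|\ge\tau\|\lambda\|_\infty$. Hence
$$\|f-f'\|_\infty\le KR\|\lambda\|_\infty\le8K^2RM^{1/4}\max_l|f(z_l)-f'(z_l)|.\tag{18}$$

Consider the following rating learner. It rates each probe $J=\lceil M^{5/6}\rceil$ times, chooses $\hat f\in\mathcal R^{[K]}$ closest to the empirical means in $\ell_\infty$, and then plays a maximizer of $\hat f$. The largest error of an empirical mean has expectation at most $\sqrt{m/J}$. By (18), the expected suboptimality of the chosen response is at most
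$$32K^2RM^{1/4}\sqrt{m/J}\le CR^4M^{-1/6}.$$
Its regret over $T$ rounds is at most $RmJ+CR^4TM^{-1/6}\le CR^4M^{5/6}$. This bound also holds if the horizon ends during exploration.

Take $n=mJ$ for $s=0$ and $n=T$ for $s=1$. In both cases $n\le e^R$, and
$$\varepsilon^s_n(\mathcal R^{[K]})+n^{-1/2}\le CR^4M^{-1/6},\qquad 1+nH_T/T\le CR^2 .$$
Together with (17), this proves the theorem. ∎

**Theorem 4.2.** Take $m=4$, $\ell=\lfloor e^{\omega/4}\rfloor\ge c\,e^{R/16}$ and $h=1/(4\ell)$. Use all $M=\ell^4$ points of $\{0,1/\ell,\dots,(\ell-1)/\ell\}^4$ as codewords. By (17), every comparison learner has regret at least $hT/2\ge\ell^3/128$ for some $r^\star$.

Let $f=\sum_i\lambda_ir_i\in\operatorname{conv}\mathcal R$. The response $y_0$ is optimal unless some $\lambda_i>1-h$. In that case $y_i$ is optimal and $\|\sum_j\lambda_jv_j-v_i\|_\infty<1/(4\ell)$.

Rate each probe $\lceil32\ell^2\log(8T)\rceil$ times. With probability at least $1-1/T$, this estimates $\sum_j\lambda_jv_j$ to within $1/(4\ell)$ in every coordinate. Let $v_{\hat\imath}$ be the codeword nearest to the estimate. On this event, one of $y_0$ and $y_{\hat\imath}$ is optimal. Running UCB on these two responses costs regret $O(R+\sqrt{T\log T})$. Since $\log T\le R$ and $\sqrt T\le\ell^2$,
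$$\mathrm{Reg}_{\rm rate}(\operatorname{conv}\mathcal R,T)+\sqrt T\le CR^2\ell^2 .$$
The theorem follows from $H_T\le R$. ∎

## F Proof of Auxiliary Lemmas

### F.1 Proof of Lemma B.2

Fix $x$. Since $\eta>\varepsilon^s_n(\mathcal C)$, some rating learner has $\mathbb E\Delta_f(Y)\le\eta$ for all $f\in\mathcal C_x$. Run it under $u$. Let $q'$ be the law of $Y$, and let $q''$ be the law of the response rated in a uniformly random round. Set $q_u=(q'+q'')/2$. If $s=1$, then $q'=q''$, which gives property 1. For $s=0$ that property is trivial.

Suppose that $u+g\in\mathcal C_x$ and $\mathbb E_{q_u}g^2\le1/(8n)$. By the chain rule, the laws of the two runs satisfy
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{u+g})=\tfrac n2\,\mathbb E_{q''}g^2\le\tfrac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The event $\Delta_{u+g}(Y)>4\eta$ has probability at most $1/4$ under $u+g$, and hence at most $1/2$ under $u$.

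Also, $\mathbb E_{q'}g^2\le1/(4n)\le\eta^2/4$. So the event $g(Y)>\eta$ has probability at most $1/4$ under $u$. Some response $y^\circ$ avoids both events. For every $y$,
$$u(y)+g(y)\le u(y^\circ)+g(y^\circ)+4\eta\le\max u+5\eta .\qquad∎$$

### F.2 Proof of Lemma B.3

We have $\psi'(t)=1/(4\cosh(t/2))\ge e^{-|t|/2}/4$. For $t,z\in[-R,R]$, integrating from $z$ towards $t$ over a distance $\min\{|t-z|,1\}$ gives
$$|\psi(t)-\psi(z)|\ge\kappa_z|t-z|,\qquad \kappa_z=\frac{e^{-(|z|+1)/2}}{8R}.\tag{19}$$
Since $\psi$ is increasing,
$$\kappa_a\operatorname{Var}D\le\mathbb E\big[(D-a)(\psi(D)-\psi(a))\big]=\operatorname{Cov}(D,\psi(D))\le\sqrt{v\operatorname{Var}D}.$$
Thus $\operatorname{Var}D\le v/\kappa_a^2=64e^{a+1}R^2v\le200R^2e^av$.

For the second claim, first let $a\le2$. The left side is then at most $\operatorname{Var}D\le200e^2R^2v\le1500R^3v$.

If $a>2$, then $a\le1+R\Pr(D\ge1)$ gives $\Pr(D\ge1)\ge1/R$. Let $D'$ be an independent copy of $D$. By (19),
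$$v=\mathbb E\big(\psi(D')-\psi(D)\big)_+^2\ge\frac1R\,\mathbb E\big(\psi(1)-\psi(D)\big)_+^2\ge\frac{\mathbb E(1-D)_+^2}{64e^2R^3}.$$
Since $64e^2\le1500$, the claim follows. ∎

### F.3 Proof of Lemma B.4

For $a,b\in(0,\pi/2)$, Jensen's inequality gives
$$\mathrm{KL}\big(\mathrm{Ber}(\sin^2a)\,\|\,\mathrm{Ber}(\sin^2b)\big)\ge-2\log\cos(a-b)\ge(a-b)^2 .$$
It therefore suffices to bound $\sum_t\mathbb E\,\mathrm{KL}(\mathbb P^\star_t\|\hat{\mathbb P}_t)$, where both laws are evaluated at the query of round $t$.

Let $r^\circ\in\mathcal R_0$ be within $\zeta$ of $r^\star$, and let $\mathbb P_t^\circ$ be its law for that query. The product of the predictive probabilities of the observed outcomes equals the prior mixture of the likelihoods. It is thus at least $1/|\mathcal R_0|$ times the likelihood of $r^\circ$. Taking logarithms and expectations gives
$$\sum_t\mathbb E\,\mathrm{KL}(\mathbb P_t^\star\|\hat{\mathbb P}_t)\le\log|\mathcal R_0|+\sum_t\mathbb E\,\mathrm{KL}(\mathbb P_t^\star\|\mathbb P_t^\circ).$$
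The logits of $\mathbb P_t^\star$ and $\mathbb P_t^\circ$ differ by at most $2\zeta$, and $\sigma'\le1/4$. So each term of the last sum is at most $\zeta^2/2$, and the right side is at most $H_T$. The argument does not depend on how the pairs are chosen. ∎
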